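# EQUILIBRIUM CURVATURE AND KERNEL BARRIERS IN WASSERSTEIN PRECONDITIONING: SIMPLER PROOFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give simpler proofs of two theorems from *Tangent-Space Preconditioning of Wasserstein Gradient Flows for Particle Sampling*. Its headline theorem identifies the equilibrium Wasserstein Hessian of the chi-squared objective with the Witten Laplacian. We obtain this operator by differentiating the gradient once. Its most demanding theorem shows that Gaussian kernel features miss slow modes in high dimension, whatever the bandwidth. We derive it from Bessel's inequality and the fact that the trace of a projection is its rank. One argument covers every degree, uses no concentration inequality, and improves the quadratic barrier from $N=o(d^2/\log^2 d)$ features to the optimal order $N=o(d^2)$.

## 1 INTRODUCTION

Laplacian-adjusted Wasserstein gradient descent (LAWGD) accelerates particle sampling by inverting the Langevin operator (Chewi et al., 2020). Anonymous (2026), henceforth TSP, addresses two questions about it. Why is this inverse the right correction? And why are kernel approximations of it costly in high dimension? TSP's Theorem 1 answers the first by computing a Wasserstein Hessian. Its Theorem 6 answers the second with a lower bound on the number of features. The former is the headline result and the latter is the only one with a long proof, so we prove both.

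For the Hessian, TSP expands the objective to second order, transforms the result with an intertwining identity, and polarizes. We differentiate the gradient, which gives the operator directly. The saving is modest: the original proof is already short, and linearizing at a critical point is a standard idea.

For the lower bound the saving is substantial. TSP needs three lemmas and two separate arguments, based on inverse Wishart moments and on a matrix Chernoff bound with truncation. We observe that the bandwidth and the spike only rescale the relevant coefficients of a kernel section, by weights of bounded ratio. Without these weights, the coefficients lie in a single subspace of dimension at most $N$ that treats signal and noise coordinates alike. A dimension count finishes the proof.

Appendix A contains both proofs in full. Neither invokes a result of TSP.

## 2 PRELIMINARIES

We first fix the definition of the Hessian and then describe the Gaussian model.

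### 2.1 THE CHI-SQUARED OBJECTIVE AND ITS HESSIAN

Let $\pi\propto e^{-V}$ be a smooth positive density on $\mathbb R^d$. Put $u_\rho=\rho/\pi-1$ and $\mathcal F(\rho)=\frac12\|u_\rho\|_\pi^2$, where the subscript refers to $L^2(\pi)$. The first variation of $\mathcal F$ is $u_\rho$, so its Wasserstein gradient is $\nabla u_\rho$. The Langevin operator and the Witten Laplacian are

$$\mathcal L_0\phi=-\Delta\phi+\nabla V\cdot\nabla\phi,\qquad \mathcal L_1\boldsymbol\xi=-\Delta\boldsymbol\xi+(\nabla V\cdot\nabla)\boldsymbol\xi+\nabla^2V\,\boldsymbol\xi .$$

Consider a curve with $\partial_t\rho_t+\nabla\cdot(\rho_t\mathbf v_t)=0$, $\rho_0=\pi$ and $\mathbf v_0=\boldsymbol\xi=\nabla\phi$, and write $u_t=u_{\rho_t}$. As in TSP, the Hessian is the covariant derivative of the gradient. Written out (Lott, 2008; Ambrosio & Gigli, 2008), this definition is

$$\mathsf H_\pi\boldsymbol\xi:=\mathsf P_\pi\big[\partial_t\nabla u_t+(\mathbf v_t\cdot\nabla)\nabla u_t\big]_{t=0},\tag{1}$$

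where $\mathsf P_\pi$ is the orthogonal projection onto $T_\pi\mathcal P_2$, the $L^2(\pi)$-closure of the smooth gradient fields.

We keep TSP's standing convention of sufficient smoothness and decay. Specifically, we use that $u_t(\mathbf x)$ and $\phi$ are smooth, that $t\mapsto u_t$ is $C^1$ in $L^2(\pi)$, and that $\boldsymbol\xi,\mathcal L_1\boldsymbol\xi\in L^2(\pi)$. Identities between unbounded operators are understood on such fields.

### 2.2 GAUSSIAN FEATURE SPACES

Let $\pi_d$ be a centered Gaussian whose standard deviations along its principal axes are $\sigma_1,\dots,\sigma_d\in[1,\tau]$. TSP's spiked model is the case $\sigma_1=\sigma_2=\tau$ and $\sigma_q=1$ for $q\ge3$. Take coordinates $x_q$ along these axes and set $z_q=x_q/\sigma_q$. For $S\subseteq\{1,\dots,d\}$, write $z_S=\prod_{q\in S}z_q$.

Given independent centers $\mathbf Z_1,\dots,\mathbf Z_N\sim\pi_d$ and a bandwidth $\epsilon>0$, let

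$$K_i(\mathbf x)=e^{-|\mathbf x-\mathbf Z_i|^2/(2\epsilon)},\qquad V_{N,\epsilon}=\operatorname{span}\{K_1,\dots,K_N\}.$$

The Dirichlet form is $a(f,g)=\mathbb E_{\pi_d}[\nabla f\cdot\nabla g]$, with seminorm $\|\cdot\|_a$. For nonconstant $\phi$, the fraction of its energy captured by the features is

$$C_{N,\epsilon}(\phi):=1-\frac{\operatorname{dist}_a(\phi,V_{N,\epsilon})^2}{\|\phi\|_a^2}=\sup_{f\in V_{N,\epsilon},\ \|f\|_a>0}\frac{a(f,\phi)^2}{\|f\|_a^2\,\|\phi\|_a^2}.\tag{2}$$

The second expression comes from minimizing $\|\phi-sf\|_a^2$ over $s\in\mathbb R$.

## 3 CURVATURE AND THE COST OF KERNEL APPROXIMATION

This section states the Hessian identity (Section 3.1) and the lower bound (Section 3.2), and explains what shortens each proof.

### 3.1 THE HESSIAN AS A LINEARIZED GRADIENT

At the target the gradient vanishes identically, so only the time derivative in eq. (1) survives. The continuity equation supplies that derivative.

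**Theorem 1** (Hessian at the target; TSP, Theorem 1)**.** *Along every curve as in Section 2.1, and in particular along smooth Wasserstein geodesics,*

$$\mathsf H_\pi\nabla\phi=\nabla\mathcal L_0\phi=\mathcal L_1\nabla\phi,\qquad \frac{d^2}{dt^2}\Big|_{t=0}\mathcal F(\rho_t)=\|\mathcal L_0\phi\|_\pi^2=\langle\nabla\phi,\mathcal L_1\nabla\phi\rangle_\pi .$$

*Thus $\mathsf H_\pi=\mathcal L_1|_{T_\pi\mathcal P_2}$.*

TSP's interpretation of LAWGD can be read off the first equality. If $\phi$ is regular and $\mathcal L_0\phi=u_\rho$, then $\mathsf H_\pi\nabla\phi=\nabla u_\rho$. The LAWGD velocity $-\nabla\mathcal L_0^{-1}u_\rho$ therefore solves the Newton equation with the Hessian frozen at $\pi$.

### 3.2 THE REPRESENTATION BARRIER AS A DIMENSION COUNT

A space of dimension $N$ captures, on average, at most a fraction $N/M$ of each of $M$ orthonormal vectors. Two obstacles prevent a direct use of this fact. The spike distinguishes the signal modes, so they need not behave like the average mode. Also, optimizing $\epsilon$ lets each mode select a different space. Removing the weights from the kernel coefficients resolves both obstacles at once.

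**Theorem 2** (Barrier in every degree)**.** *For all $N\ge1$, $1\le k\le d$, and $T\subseteq\{1,\dots,d\}$ with $|T|=k$,*

$$\mathbb E\Big[\sup_{\epsilon>0}C_{N,\epsilon}(z_T)\Big]\le\tau^{4k+2}\,\frac{N}{\binom dk}.$$

Markov's inequality, with $T=\{1\}$ and $T=\{1,2\}$, gives the following.

**Corollary 3** (TSP, Theorem 6, without the logarithm)**.** *In the spiked model with $\tau>1$ fixed and $d\to\infty$:*

1. *if $N=o(d)$, then $\sup_{\epsilon>0} C_{N,\epsilon}(z_1)\to0$ in probability;*
2. *if $N=o(d^2)$, then $\sup_{\epsilon>0} C_{N,\epsilon}(z_1z_2)\to0$ in probability.*

*The suprema cover every bandwidth chosen measurably from the centers.*

Neither $o(\cdot)$ can be replaced by $O(\cdot)$; see Appendix B.

## 4 RELATED WORK AND DISCUSSION

**Wasserstein Hessians.** Otto & Villani (2000) computed the Hessian of relative entropy, and Wang & Li (2020) use such formulas to define Newton flows. The correspondence between an equilibrium Hessian and the linearized flow appears in Denzler & McCann (2005). Kalise et al. (2026) develop it for free energies on the torus, including operator domains. Our proof of Theorem 1 applies this known principle, and shares the continuity equation and one integration by parts with TSP's proof.

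**Kernel barriers.** Polynomial barriers for kernel regression and random features are proved by Ghorbani et al. (2020), Donhauser et al. (2021) and Mei et al. (2022). For the Dirichlet-norm statement with a supremum over bandwidths, TSP's is the only earlier proof we know. Three of our ingredients come from it: the low-order moments of normalized sections, the restriction to modes of one degree, and the bounded ratio of signal to noise weights. We derive each in the form needed. TSP goes on to control the inverse of a random Gram matrix, and that whole step disappears here (Table 1).

**Dimension arguments.** Counting dimensions against an orthonormal family is an old technique (Barron, 1993; Kamath et al., 2020; Hsu, 2025). The closest precedent is Hsu et al. (2021), who, following Yehudai & Shamir (2019), use symmetry of random features to obtain an explicit hard function. In statistics, the same count says that leverage scores sum to the rank. Our contribution is the reduction, eq. (5), from the anisotropic and bandwidth-dependent problem to one where this argument applies.

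Table 1: Ingredients of the two proofs of the barrier.

| Step | TSP | This paper |
|---|---|---|
| Kernel coefficients | Hermite generating function | Mean of a Gaussian |
| Captured energy | Gram pseudoinverse and matrix monotonicity | Bessel and Cauchy–Schwarz |
| Linear mode | Inverse Wishart expectation | Trace equals rank |
| Quadratic mode | Coordinate splitting, Gaussian norm bounds, truncation, matrix Chernoff | The same argument |

## 5 CONCLUDING REMARKS

The Hessian identity takes one differentiation, and the kernel barrier is a dimension count. The count uses the law of the centers only through its invariance under a common permutation of their standardized coordinates. It therefore also covers dependent or non-Gaussian centers with that symmetry.

Theorem 1 remains, as in TSP, a statement of smooth Wasserstein calculus, and we do not address maximal operator domains. Theorem 2 relies on the product form of the Gaussian kernel and target, and its dependence on $\tau$ is not optimized.

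## REFERENCES

L. Ambrosio and N. Gigli. Construction of the parallel transport in the Wasserstein space. *Methods and Applications of Analysis*, 15(1):1–30, 2008.

Anonymous. Tangent-space preconditioning of Wasserstein gradient flows for particle sampling. Submitted to ICLR 2027, 2026.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993.

S. Chewi, T. Le Gouic, C. Lu, T. Maunu, and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. In *NeurIPS*, 2020.

J. Denzler and R. J. McCann. Fast diffusion to self-similarity: Complete spectrum, long-time asymptotics, and numerology. *Archive for Rational Mechanics and Analysis*, 175, 2005.

K. Donhauser, M. Wu, and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. In *ICML*, 2021.

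T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Computers & Mathematics with Applications*, 43, 2002.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. When do neural networks outperform kernel methods? In *NeurIPS*, 2020.

D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.

D. Hsu, C. Sanford, R. A. Servedio, and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. In *COLT*, 2021.

D. Kalise, L. M. Moschen, and G. A. Pavliotis. Feedback control and local convexification of Wasserstein gradient flows. arXiv:2603.13588, 2026.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

J. Lott. Some geometric calculations on Wasserstein space. *Communications in Mathematical Physics*, 277:423–437, 2008.

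S. Mei, T. Misiakiewicz, and A. Montanari. Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis*, 59:3–84, 2022.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173(2):361–400, 2000.

R. Schaback. Multivariate interpolation by polynomials and radial basis functions. *Constructive Approximation*, 21, 2005.

Y. Wang and W. Li. Information Newton's flow: Second-order optimization method in probability space. arXiv:2001.04341, 2020.

G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. In *NeurIPS*, 2019.

# APPENDIX

## A PROOFS OF MAIN RESULTS

### A.1 PROOF OF THEOREM 1

*Proof.* Let $h=\partial_tu_t|_{t=0}$. By the continuity equation,

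$$h=-\pi^{-1}\nabla\cdot(\pi\boldsymbol\xi)=-\nabla\cdot\boldsymbol\xi+\nabla V\cdot\boldsymbol\xi=\mathcal L_0\phi .$$

Since $\partial_i\xi_j=\partial_j\xi_i$, the product rule gives $\nabla h=\mathcal L_1\boldsymbol\xi$. Since $u_0\equiv0$, eq. (1) reads $\mathsf H_\pi\boldsymbol\xi=\mathsf P_\pi\nabla h=\nabla h$. This is the operator identity.

Next, divide $\frac d{dt}\mathcal F(\rho_t)=\langle u_t,\partial_tu_t\rangle_\pi$ by $t$ and let $t\to0$. The second derivative at zero is $\|h\|_\pi^2$, which equals $\langle\boldsymbol\xi,\nabla h\rangle_\pi$ by integration by parts. No boundary term arises, because $\pi h\boldsymbol\xi$ and its divergence $\pi(\boldsymbol\xi\cdot\nabla h-h^2)$ are integrable. □

### A.2 PROOF OF THEOREM 2

*Proof.* Let $S$ range over the $k$-element subsets of $\{1,\dots,d\}$. The standardized coordinates $W_{iq}=z_q(\mathbf Z_i)$ of the centers are i.i.d. Define

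$$\mathbf w_i=\Big(\prod_{q\in S}W_{iq}\Big)_S\in\mathbb R^{\binom dk},$$

and let $\mathbf P$ be the orthogonal projection onto $\operatorname{span}\{\mathbf w_1,\dots,\mathbf w_N\}$. This matrix does not depend on $\epsilon$.

*Coefficients.* Fix $\epsilon>0$. Under the probability measure proportional to $K_i\pi_d$, the $z_q$ are independent, with densities proportional to $\exp\big(-z_q^2/2-\sigma_q^2(z_q-W_{iq})^2/(2\epsilon)\big)$. Their means are therefore $c_qW_{iq}$, where $c_q=\sigma_q^2/(\epsilon+\sigma_q^2)$. Writing any $f\in V_{N,\epsilon}$ as $\sum_i\alpha_iK_i/\mathbb E_{\pi_d}[K_i]$, we get

$$\mathbb E_{\pi_d}[fz_S]=y_S\prod_{q\in S}c_q,\qquad\text{where } \mathbf y:=\sum_i\alpha_i\mathbf w_i=\mathbf P\mathbf y.\tag{3}$$

Gaussian integration by parts gives, for $g$ a polynomial or an element of $V_{N,\epsilon}$,

$$a(g,z_S)=\sum_{q\in S}\sigma_q^{-2}\,\mathbb E_{\pi_d}[z_{S\setminus\{q\}}\,\partial_{z_q}g]=\lambda_S\,\mathbb E_{\pi_d}[gz_S],\qquad\lambda_S:=\sum_{q\in S}\sigma_q^{-2}.$$

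Hence the functions $e_S=z_S/\sqrt{\lambda_S}$ are $a$-orthonormal, and by eq. (3),

$$a(f,e_S)^2=\omega_S\,y_S^2,\qquad\omega_S:=\lambda_S\prod_{q\in S}c_q^2.\tag{4}$$

*Removing the weights.* We have $k\tau^{-2}\le\lambda_S\le k$ and $1\le(1+\epsilon)c_q\le\tau^2$, so $\omega_T\le\tau^{4k+2}\omega_S$ for every $S$. Row $T$ of the projection $\mathbf P$ has squared length $P_{TT}$, so Cauchy–Schwarz applied to $\mathbf y=\mathbf P\mathbf y$ gives $y_T^2\le P_{TT}\sum_Sy_S^2$. By eq. (4) and Bessel's inequality,

$$a(f,e_T)^2=\omega_Ty_T^2\le\tau^{4k+2}P_{TT}\sum_S\omega_Sy_S^2\le\tau^{4k+2}P_{TT}\,\|f\|_a^2 .$$

Since $f$ and $\epsilon$ were arbitrary, eq. (2) yields, for every realization of the centers,

$$\sup_{\epsilon>0}C_{N,\epsilon}(z_T)\le\tau^{4k+2}P_{TT}.\tag{5}$$

The left side is measurable, since by continuity the suprema may be taken over rational bandwidths and coefficients.

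*Counting.* Permuting the index $q$ preserves the law of $(W_{iq})$ and permutes the rows and columns of $\mathbf P$ accordingly. Any $S$ can be carried to $T$ in this way, so all diagonal entries of $\mathbf P$ have the same mean. Therefore

$$\binom dk\,\mathbb E[P_{TT}]=\mathbb E[\operatorname{Tr}\mathbf P]=\mathbb E[\operatorname{rank}\mathbf P]\le N .$$

Taking expectations in eq. (5) completes the proof. □

## B ADDITIONAL THEORY: SHARPNESS OF THE BARRIER

The proofs above do not use this section. It shows that the order $d^k$ in Theorem 2 is optimal for fixed $k$ and $\tau$. The argument is the classical flat limit of radial basis functions (Driscoll & Fornberg, 2002; Schaback, 2005).

**Proposition 4** (Matching number of features)**.** *If $|T|=k$ and $N\ge\binom{d+k}k$, then $\sup_{\epsilon>0}C_{N,\epsilon}(z_T)=1$ almost surely.*

*Proof.* Evaluate the $\binom{d+k}k$ monomials of degree at most $k$ at that many centers. The monomials are linearly independent, so the resulting determinant is a nonzero polynomial in the centers, and it is almost surely nonzero. We can then choose $\alpha_i$ such that, for $|\beta|\le k$, the sum $\sum_i\alpha_i\mathbf Z_i^\beta$ equals $1$ if the multi-index $\beta$ is the indicator of $T$, and $0$ otherwise.

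Expanding the exponentials in the sum below gives

$$f_\epsilon(\mathbf x):=\epsilon^ke^{-|\mathbf x|^2/(2\epsilon)}\sum_i\alpha_ie^{\mathbf x\cdot\mathbf Z_i/\epsilon}=e^{-|\mathbf x|^2/(2\epsilon)}\Big(\prod_{q\in T}x_q+r_\epsilon(\mathbf x)\Big),$$

where $|r_\epsilon|+|\nabla r_\epsilon|\le A\epsilon^{-1}e^{A|\mathbf x|}$ for $\epsilon\ge1$, with $A$ independent of $\epsilon$ and $\mathbf x$. Each $f_\epsilon$ belongs to $V_{N,\epsilon}$. By dominated convergence, as $\epsilon\to\infty$ it tends in $\|\cdot\|_a$ to $\prod_{q\in T}x_q$, which is a nonzero multiple of $z_T$. □
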